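# The Critical Proportion of Weighted-Average Individuals for Consensus in Mixed Weighted-Average and Weighted-Median Opinion Dynamics on Weighted Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group whose members follow the weighted median (WM) of their neighbors' opinions can remain divided, and members who follow the weighted average (WA) can remove this possibility. This paper determines how many WA individuals are needed on a random network of $n$ individuals. We assume that the pairs of opposite weights are independent, identically distributed, exchangeable, and suitably bounded, that their correlation tends to $\eta\in[0,1]$, and that the effective degree $d$ grows faster than $\log n$. With probability tending to one, the critical WA proportion for consensus from every initial condition is $(h_*(\eta)+o(1))/\sqrt d$, where

$$h_*(\eta)=\max_{u\ge0}\Big\{\sqrt{2\eta\log(2\Phi(u))}-u\Big\}$$

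and $\Phi$ is the standard normal distribution function. The best and the worst placements of WA individuals share this threshold. For $\eta>0$, every placement a fixed factor below it leaves two disjoint cohesive sets, each containing almost half of the population. Above it, every placement gives consensus to tolerance $\varepsilon$ in $O(\log n\log(1/\varepsilon))$ steps, provided that inertia is bounded away from $0$ and $1$. The latter conclusion also holds when individuals switch mechanisms, as long as the WA proportion stays above the threshold.

## 1. Introduction

### 1.1. Background and motivation

The rule by which individuals combine opinions can decide whether a group ever agrees. Weighted averaging [2, 3] produces consensus under mild connectivity conditions. Weighted medians [4, 5] allow disagreement to persist on the same network.

Cheng and Mei [1] study populations in which both mechanisms are present. They prove that consensus holds from every initial condition exactly when no two type-dependent cohesive sets are disjoint, and that converting WM individuals to WA preserves this guarantee. They also ask how the outcome depends on the proportion and locations of WA individuals. They investigate this by simulation and note that their evidence establishes neither a universal critical proportion nor a convergence-time bound. Switching and convergence time are among their open directions.

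We answer these questions for weighted Erdős–Rényi networks of more than logarithmic degree. The mechanism is as follows. Almost every WA individual hears both camps of a divided population and leaves both. A WA proportion $\rho$ therefore reduces the average support of an individual within its camp to $(1-\rho)/2$. A WM individual needs support $1/2$, so the camps survive only if fluctuations of the weights make up the difference for every remaining member. The problem is to find exactly how much these fluctuations can supply.

### 1.2. Literature review

*Median and mixed models.* Cohesive sets originate with Morris [6]. Mei et al. [5] use them to analyze WM dynamics, and [1] adapts them to mixed populations. These criteria apply to any network but quantify over exponentially many sets.

*Majority dynamics.* The related binary dynamics has been analyzed on random graphs and expanders [7–9]. Those works treat a single mechanism and focus on random initial opinions or an initial lead. A guarantee for every initial condition must also handle balanced divisions adapted to the network.

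*Bisections with a margin.* The constant $h_*(1)\approx0.3513$ was predicted in statistical physics as the largest normalized margin by which every vertex can favor its own side of a bisection [10, 11]. First-moment counts for partially symmetric couplings also go back to physics [10, 12]. Two rigorous works, both building on Gamarnik and Li [13], are closest to our analysis. Dandi, Gamarnik, and Zdeborová [14] obtain the constant for general symmetric weights, allowing a vanishing fraction of exceptional vertices. Minzer, Sah, and Sawhney [15] obtain it without exceptions for $G(n,1/2)$. Both rely on numerical verification of a second-moment inequality.

These results do not determine the critical WA proportion. Influence weights are generally asymmetric. An exceptional individual weakens a camp just as a WA individual does, so there must be only $o(n/\sqrt d)$ exceptions. Finally, the bisection must remain balanced after an arbitrary WA set is removed.

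### 1.3. Statement of contributions

All results concern the networks of Assumption A below and hold with probability tending to one.

First, we identify the critical WA proportion for consensus from every initial condition (Theorem 10). To leading order it depends on the weight distribution only through the effective degree and the reciprocity $\eta$. For $\eta>0$, a planner who knows the whole network cannot lower it to leading order by choosing locations.

Second, we describe both sides of the transition. Below it, two camps containing almost everyone can disagree forever (Theorem 9). Above it, with inertia bounded away from $0$ and $1$, the opinion diameter contracts by a fixed factor every $O(\log n)$ steps, even under switching (Theorem 6).

Third, we provide two tools for these proofs. One is an analytic second-moment inequality for every $\eta\in(0,1]$. The other reduces the number of exceptional individuals to $o(n/\sqrt d)$ for all WA placements at once.

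*Organization.* Section 2 specifies the model. Section 3 contains the proofs. Section 4 evaluates the threshold for three network ensembles, and Section 5 concludes.

## 2. Notation and model setup

### 2.1. Opinion dynamics and cohesive sets

Let $\mathcal V=\{1,\dots,n\}$, let $A=(a_{ij})$ be row-stochastic, and write $a_i(S)=\sum_{j\in S}a_{ij}$. Let $W\subseteq\mathcal V$ be the set of WA individuals. For $i\in W$, the response to $x\in\mathbb R^n$ is $F_i(x)=(Ax)_i$. For $i\notin W$, it is the number $z$ closest to $x_i$ among those satisfying

$$a_i(\{j:x_j<z\})\le\tfrac12,\qquad a_i(\{j:x_j>z\})\le\tfrac12. \tag{1}$$

With inertia coefficients $\gamma_i\in(0,1)$, the dynamics of [1] is

$$x_i(k+1)=\gamma_ix_i(k)+(1-\gamma_i)F_i(x(k)). \tag{2}$$

The update commutes with translations, scalings, and reflection of the opinion axis. The interval spanned by the opinions never expands. Its length is denoted by $D(x)$.

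**Definition 1 (Cohesion and core).** A nonempty set $S$ is *type-dependent cohesive* [1] if $a_i(S)=1$ for $i\in S\cap W$ and $a_i(S)\ge1/2$ for $i\in S\setminus W$. For any set $S$, put $\operatorname{core}(S)=\{i\in S:a_i(S)\ge1/2\}$.

We use two results of [1]. Every solution of (2) converges to an equilibrium [1, Theorem 10]. The opinions in a type-dependent cohesive set stay in the interval spanned by that set's initial opinions [1, Lemma 11]. We say that $W$ *guarantees consensus* if every solution converges to a constant vector.

### 2.2. Random influence networks and problem statement

Let $a_{ij}=b_{ij}/\sum_lb_{il}$, where the law of $B=(b_{ij})$ may depend on $n$.

**Assumption A.** The diagonal of $B$ is zero. The pairs $(b_{ij},b_{ji})$, $i<j$, are independent and identically distributed, and their law is unchanged by swapping the two entries. Each weight has mean $\mu>0$ and variance $s^2>0$. For a constant $K$,

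$$0\le b_{ij}\le \frac{Ks^2}{\mu},\qquad d:=\frac{n\mu^2}{s^2},\qquad \frac d{\log n}\to\infty,\qquad \operatorname{Corr}(b_{ij},b_{ji})\to\eta\in[0,1].$$

We call $d$ the *effective degree* and $\eta$ the *reciprocity*. The bound on the weights implies $d\le Kn$. We write "w.h.p." for "with probability tending to one as $n\to\infty$". The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\phi$ be the standard normal density, and define

$$\ell(v)=\log(2\Phi(v)),\qquad\lambda(v)=\ell'(v)=\frac{\phi(v)}{\Phi(v)},$$

$$h_*=h_*(\eta)=\max_{u\ge0}\big\{\sqrt{2\eta\ell(u)}-u\big\},\qquad\rho_c=\frac{h_*}{\sqrt d}. \tag{3}$$

The function $\ell$ is increasing and concave, with $\ell(0)=0$. We have $h_*(0)=0$, and $0<h_*(\eta)<2$ for $\eta>0$.

*Problem statement.* We ask how large $W$ must be to guarantee consensus, whether its location matters, and how quickly consensus is then reached.

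## 3. Theoretical analysis

We first express cohesion through the margins of a bisection and determine which margins are attainable. We then treat the two sides of the transition. The Bernstein, Efron–Stein, Sudakov, and Gaussian concentration inequalities are used in their standard forms [16].

### 3.1. Margins and basic network estimates

Put $J_{ii}=0$ and $J_{ij}=(b_{ij}-\mu)/(s\sqrt n)$ for $i\ne j$. The off-diagonal entries have mean zero, variance $1/n$, and absolute value at most $K/\sqrt d$. Moreover,

$$\frac{B}{s\sqrt n}=J+\frac{\sqrt d}{n}(\mathbf 1\mathbf 1^\top-I). \tag{4}$$

For $\sigma\in\{\pm1\}^n$, the *margin* of individual $i$ is $y_i(\sigma)=\sigma_i(J\sigma)_i$. For $S\subseteq\mathcal V$, put $v^S=2\mathbf 1_S-\mathbf 1$ and $H(S)=\sqrt d\,(1-2|S|/n)$. Since $a_i(S)\ge1/2$ means $(Bv^S)_i\ge0$, equation (4) gives

$$a_i(S)\ge\tfrac12\iff(Jv^S)_i\ge H(S)+\frac{\sqrt d}{n}v_i^S. \tag{5}$$

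The last term is $o(1)$.

**Lemma 2 (Network estimates).** *Under Assumption A, there is a constant $C_0$ such that the following hold w.h.p.*

1. *All row sums of $B$ are positive, $\|J\|\le C_0$, and $\xi:=\|A-\Pi\|\le C_0/\sqrt d$, where $\Pi=\mathbf 1\mathbf 1^\top/n$.*
2. *For $1\le k\le n$, put $L_k=\log(en/k)$ and $\omega_k=C_0\big(\sqrt{kL_k/n}+L_k/\sqrt d\big)$. For every $k$, every $\zeta\in\{0,\pm1\}^n$ with at most $k$ nonzero entries, and every $t\ge\omega_k$,*

$$\#\{i:|(J\zeta)_i|>t\}\le\frac{k\omega_k}{4t}. \tag{6}$$

*Proof.* We use [17, Corollary 3.12 and Remark 3.13]. If an $N\times N$ symmetric matrix $X$ has independent centered entries on and above the diagonal, bounded by $b$, and each row has total variance at most $1$, then $\mathbb P(\|X\|\ge4+t)\le Ne^{-t^2/(Cb^2)}$. Apply this to the symmetric dilations of the upper and lower triangular parts of $J$. Since $d/\log n\to\infty$, we get $\|J\|\le10$ w.h.p.

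Bernstein's inequality shows that w.h.p. every row sum of (4) is at least $\sqrt d/2$. The matrix $A-\Pi=A(I-\Pi)$ is obtained by dividing the rows of $(J-\frac{\sqrt d}{n}I)(I-\Pi)$ by these sums. This proves statement 1.

There are at most $e^{2kL_k}$ vectors $\zeta$ as in statement 2. For two such vectors, $\zeta'^\top J\zeta$ is a sum of independent centered terms indexed by unordered pairs. The terms are bounded by $2K/\sqrt d$ and have total variance at most $2k^2/n$. For large $C_0$, Bernstein's inequality gives

$$\mathbb P(\zeta'^\top J\zeta>k\omega_k/4)\le e^{-6kL_k}.$$

Since $\sum_ke^{-2kL_k}\to0$, w.h.p. none of these events occurs. If (6) failed, we could choose $\lfloor k\omega_k/(4t)\rfloor+1\le k$ offending indices and let $\zeta'$ carry the signs of $J\zeta$ on them. This would produce such an event. ∎

Write $\bar z$ for the mean of the entries of $z$. Statement 1 implies

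$$\#\{i:|(Az)_i-\bar z|\ge t\}\le\xi^2n/t^2\qquad(z\in[0,1]^n,\ t>0). \tag{7}$$

### 3.2. A Gaussian inequality

The expected number of bisections with all margins at least $h$ will, for Gaussian weights, have exponent

$$\Sigma(\eta,h)=\max_x\{\ell(\sqrt\eta\,x-h)-x^2/2\}.$$

For $\eta>0$, this equals $\max_v\{\ell(v)-\psi(v)\}$, where $\psi(v)=(v+h)^2/(2\eta)$. By (3), $\Sigma$ is positive for $0\le h<h_*$, zero at $h_*$, and negative for $h>h_*$.

For $\eta>0$, the maximizer $u$ of $\ell-\psi$ is unique, is continuous in $(\eta,h)$, and satisfies

$$\psi'(u)=\lambda(u),\qquad\psi(u)=\eta\lambda(u)^2/2. \tag{8}$$

At $h=h_*$ we have $0<\ell(u)=\eta\lambda(u)^2/2\le\lambda(u)^2/2$. The values $0.21<\ell(0.3)<0.22$ and $\lambda(0.3)<0.62$ then force $0<u<0.3$. The next lemma therefore applies whenever $h$ is slightly below $h_*$.

**Lemma 3 (Second-moment inequality).** *Let $\eta\in(0,1]$. Suppose that $\Sigma=\Sigma(\eta,h)\ge0$ and $u\in[0,0.3]$. For $0<\alpha<1$ and independent standard normal variables $Z,Z'$, define*

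$$P_\alpha(v)=2\,\mathbb P\big(\sqrt\alpha Z+v\ge\sqrt{1-\alpha}\,|Z'|\big),\qquad g(\alpha)=\max_v\Big\{\alpha\log\frac{P_\alpha(v)}{\alpha}-\psi(v)\Big\}.$$

*Then $g(\alpha)+g(1-\alpha)\le2\Sigma$.*

*Proof.* Assume $\alpha\ge\bar\alpha:=1-\alpha$, and put $c=\sqrt{\bar\alpha/\alpha}\in(0,1]$. Thus $\alpha=1/(1+c^2)$.

*Step 1: Reduction to one function.* Define

$$I_1(v)=\int_{-\infty}^v\phi(x)\Phi(cx)\,dx,\qquad I_2(v)=\int_{-\infty}^vc\,\phi(cx)\Phi(x)\,dx,\qquad Q=\frac{I_2}{I_1}.$$

The variable $\sqrt{\bar\alpha}|Z'|-\sqrt\alpha Z$ is the maximum of two standard normal variables with correlation $\alpha-\bar\alpha$. Its density is therefore $2\phi(x)\Phi(cx)$. Hence $P_\alpha(v)=4I_1(v)$, and likewise $P_{\bar\alpha}(v)=4I_2(v/c)$. Both functions are log-concave, being integrals of log-concave densities. By rotational invariance,

$$P_{\bar\alpha}(0)=\theta:=\tfrac2\pi\arctan c,\qquad P_\alpha(0)=1-\theta,\qquad q:=Q(0)=\frac{\theta}{1-\theta}.$$

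Put $G_+=\alpha\log(P_\alpha/(1-\theta))$ and $G_-=\bar\alpha\log(P_{\bar\alpha}/\theta)$. These functions are concave and vanish at $0$. The identity $I_1(v)+I_2(v)=\Phi(v)\Phi(cv)$ gives

$$G_+'(v)=\alpha\big(1+Q(v)\big)\lambda(v),\qquad G_-'(v)=\bar\alpha\Big(1+\frac1{Q(v/c)}\Big)\lambda(v). \tag{9}$$

With the relative entropy $\mathcal K=\alpha\log\frac{\alpha}{1-\theta}+\bar\alpha\log\frac{\bar\alpha}{\theta}$, we have

$$g(\alpha)+g(\bar\alpha)=\max(G_+-\psi)+\max(G_--\psi)-\mathcal K. \tag{10}$$

*Step 2: Bounds on $Q$.* We claim that

$$Q\text{ is nondecreasing on }[0,\infty),\qquad Q\le c\text{ on }(-\infty,\tfrac12],\qquad c\le\min\{2q,q^{3/4}\}. \tag{11}$$

The number $Q(v)/c$ is the average of $\lambda(cx)/\lambda(x)$ over $x\le v$, with weight $\phi(x)\Phi(cx)$. This ratio is at most $1$ for $x\le0$ and equals $1$ at $0$. It is nondecreasing for $x\ge0$, because $-(\log\lambda)'(x)=x+\lambda(x)$ is positive and increasing. This proves the first claim, and the second on $(-\infty,0]$.

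To complete the second claim, we show that $N:=I_2/c-I_1$ is nonpositive at $1/2$. With $\vartheta=\arctan c$,

$$2\pi N(0)=\vartheta+\vartheta\cot\vartheta-\pi/2.$$

The right side is concave in $\vartheta$. At $\pi/4$ it vanishes and has derivative $2-\pi/2$. Since $\pi/4-\vartheta\ge(1-c)/2$,

$$N(0)\le-\frac{1-\pi/4}{2\pi}(1-c)\le-0.034(1-c).$$

For $0\le x\le1/2$, the bounds $\phi\le0.4$ and $\Phi(x)\le0.7$ give

$$N'(x)=\phi(x)[\Phi(x)-\Phi(cx)]+\Phi(x)[\phi(cx)-\phi(x)]\le(1-c)(0.16x+0.28x^2).$$

The integral of this bound over $[0,1/2]$ is at most $0.032(1-c)$. Thus $N(1/2)\le0$.

For the third claim, convexity gives $c=\tan(\pi\theta/2)\le2\theta\le2q$. Also $\cos(\pi z/2)=1-2\sin^2(\pi z/4)\le1-z^2$ on $[0,1]$, so

$$\log\frac1c=\int_0^{1-2\theta}\frac{\pi/2}{\cos(\pi z/2)}\,dz\ge\frac\pi4\int_0^{1-2\theta}\frac{2\,dz}{1-z^2}\ge\frac34\log\frac1q.$$

This proves (11). In particular, $Q\ge q\ge c^2$ on $[0,\infty)$.

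*Step 3: Comparison with multiples of $\ell$.* Put $r_+=\alpha(1+c)$ and $r_-=\bar\alpha(1+1/c)$. Substituting $\alpha=1/(1+c^2)$ gives

$$0\le r_+-1\le\tfrac14,\qquad r_+(r_+-1)+r_-(r_--1)=0. \tag{12}$$

Let $v_\pm$ maximize $G_\pm-\psi$. By (9) and (11),

$$G_-'(u)\le\lambda(u)\le G_+'(u)\le r_+\lambda(u).$$

Since $\psi'(v)=\lambda(u)+(v-u)/\eta$ and $\lambda(u)<0.8$, concavity yields

$$v_-\le u\le v_+\le u+\eta\lambda(u)(r_+-1)\le\tfrac12.$$

Integrating (9) from $0$ and using (11), we obtain

$$G_+(v_+)-r_+\ell(v_+)\le\int_0^u\alpha(Q-c)\lambda\,dx,\qquad G_-(v_-)-r_-\ell(v_-)\le\int_0^u\bar\alpha\Big(\frac1Q-\frac1c\Big)\lambda\,dx.$$

For $v_-\ge0$, the second inequality uses $Q(x/c)\ge Q(x)$. For $v_-<0$, its left side is nonpositive and its right side is nonnegative. The two integrands add up to $\alpha\lambda(c-Q)^2/Q$. As $q\le Q\le c$ on $[0,u]$, the two integrals add up to at most $\alpha\ell(u)(c-q)^2/q$.

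For any $r\ge0$, bound $\ell$ by its tangent at $u$. By (8) and $\psi(u)\le\ell(u)$,

$$\max(r\ell-\psi)\le\Sigma+(r-1)\ell(u)+(r-1)^2\psi(u)\le\Sigma+r(r-1)\ell(u).$$

Apply this to $r_+$ and $r_-$. Equations (10) and (12) give

$$g(\alpha)+g(\bar\alpha)\le2\Sigma+\alpha\ell(u)\frac{(c-q)^2}{q}-\mathcal K. \tag{13}$$

*Step 4: The relative entropy absorbs the error.* Let $\mathcal B=\sqrt{\alpha(1-\theta)}+\sqrt{\bar\alpha\theta}$. Jensen's inequality gives

$$\mathcal K\ge-2\log\mathcal B\ge1-\mathcal B^2=\frac{\alpha(\sqrt q-c)^2}{1+q}.$$

Put $t=\sqrt q\le1$ and $w=c/q\ge1$. By (13), it suffices to prove

$$\sqrt{\ell(u)(1+t^2)}\,(w-1)\le1-tw.$$

Recall that $\ell(u)<0.22<4/17$. If $t\le1/4$, use $w\le2$: the left side is at most $1/2$ and the right side is at least $1/2$. If $t\ge1/4$, then $\ell(u)(1+t^2)\le t$, and (11) gives $w\le t^{-1/2}$. The left side is then at most $1-\sqrt t\le1-tw$. ∎

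### 3.3. Attainable margins

Let $\Omega=\{\sigma\in\{\pm1\}^n:|\sum_i\sigma_i|\le1\}$. The next proof follows the strategy of [14], which combines moments, concentration, and Lindeberg replacement. The Gaussian representation of the margins is as in [18].

**Lemma 4 (Margins of bisections).** *Under Assumption A, the following hold.*

1. *For $h>h_*$ and $m\in\mathbb R$, there is $c_0>0$ such that w.h.p. every $\sigma\in\Omega$ has at least $c_0n$ indices with $y_i(\sigma)+m\sigma_i<h$.*
2. *For $0<h<h_*$, there is $c_0>0$ such that, for each $\varepsilon>0$, w.h.p. at least $e^{c_0n}$ vectors $\sigma\in\Omega$ have at most $\varepsilon n$ indices with $y_i(\sigma)<h$.*

*Proof. Gaussian comparison.* Fix $\beta>0$ and $h_1<h_2$. Take a smooth $f:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,h_1]$ and to $0$ on $[h_2,\infty)$. Define

$$\Psi(J)=\log\sum_{\sigma\in\Omega}\exp\Big(-\beta\sum_if\big(y_i(\sigma)+m\sigma_i\big)\Big).$$

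Each entry of $J$ occurs in just one margin. The partial derivatives of $\Psi$ of orders one to three are therefore bounded independently of $n$.

For a sequence $\eta'\to\eta$ in $[0,1]$, let $G$ be a centered Gaussian matrix with

$$\mathbb E\,G_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\eta'\delta_{il}\delta_{jk})/n.$$

Replace the pairs $(J_{ij},J_{ji})$ by $(G_{ij},G_{ji})$ one at a time. By Taylor expansion, each replacement changes $\mathbb E\Psi$ by $o(1/n)+O(1/(n\sqrt d))$. The diagonal contributes $O(\sqrt n)$ in total. The Efron–Stein inequality gives $\operatorname{Var}\Psi(J)=O(n)$. Hence

$$\frac{\Psi(J)-\mathbb E\Psi(G)}{n}\to0\quad\text{in probability}. \tag{14}$$

For fixed $\sigma$, the margins under $G$ have covariance $I+\eta'\Pi$. They are distributed as $Z_i+\sqrt{\eta'}X$, with independent $Z_i\sim N(0,1)$ and $X\sim N(0,1/n)$.

*Statement 1.* Take $h_*<h_1<h_2=h$ and $\eta'=\eta$. Jensen's inequality, conditioning on $X$, and Laplace's method give

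$$\limsup_n\frac{\mathbb E\Psi(G)}n\le\sup_x\Big\{-\frac{x^2}2+\frac12\sum_\pm\log\big(2e^{-\beta}+2\Phi(\sqrt\eta x\pm m-h_1)\big)\Big\}.$$

The maximizers stay in a compact set as $\beta\to\infty$. By concavity of $\ell$, the limit of the right side is at most $\Sigma(\eta,h_1)<0$. For a suitable $\beta$ and some $c_0>0$, (14) gives $\Psi(J)\le-\beta c_0n$ w.h.p. Every term in the sum defining $\Psi$ is then at most $e^{-\beta c_0n}$, which proves statement 1.

*Statement 2.* Here $\eta>0$. Take $m=0$, $h_1=h$, and $\eta'=(1-1/n)\eta$. Choose $h_2\in(h,h_*)$ so close to $h_*$ that Lemma 3 applies to $(\eta',h_2)$ for large $n$. Put $\Sigma=\Sigma(\eta,h_2)>0$. Let $Y$ count the $\sigma\in\Omega$ whose margins under $G$ are all at least $h_2$. Laplace's method gives $\mathbb EY=e^{n\Sigma+o(n)}$.

Consider $\sigma,\tau$ that agree on $\alpha n$ coordinates, where $0<\alpha<1$. The change $G_{ij}\mapsto\sigma_i\sigma_jG_{ij}$ preserves the law of $G$. We may thus compute with $\sigma=\mathbf 1$, while $\tau$ defines blocks of sizes $\alpha n$ and $\bar\alpha n$. Let $U_i$ and $V_i$ be the sums of row $i$ over its own block and over the other block. All margins of both vectors are at least $h_2$ exactly when

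$$|V_i|\le U_i-h_2\quad\text{for every }i. \tag{15}$$

The vector $V$ and the two blocks of $U$ are independent. The blocks of $U$ have covariances $\alpha I+\frac{\eta'}n\mathbf 1\mathbf 1^\top$ and $\bar\alpha I+\frac{\eta'}n\mathbf 1\mathbf 1^\top$. The coordinates of $V$ have variance $\bar\alpha$ on the first block and $\alpha$ on the second. Distinct coordinates have covariance $\eta'/n$ across blocks and $0$ within a block. The correlation matrix of $V$ therefore has eigenvalues $1+\eta',1-\eta',1,\dots,1$.

Given $U$, condition (15) places $V$ in a symmetric convex set. By Anderson's inequality [19], decreasing the covariance of a centered Gaussian vector cannot decrease the probability of such a set. We may therefore lower the eigenvalue $1+\eta'$ to $1$. Comparing densities, raising $1-\eta'$ to $1$ then costs at most a factor $(1-\eta')^{-1/2}\le\sqrt n$. The coordinates of $V$ are now independent.

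There are at most $2^n(\alpha^\alpha\bar\alpha^{\bar\alpha})^{-n}$ pairs with this value of $\alpha$. Their contribution to $\mathbb EY^2$ is at most

$$\sqrt n\prod_{a=\alpha,\bar\alpha}\mathbb E\Big[\Big(\frac{P_a(\sqrt{\eta'}X-h_2)}a\Big)^{an}\Big]\le9n^{3/2}e^{(n-1)(g(\alpha)+g(\bar\alpha))}.$$

For the last inequality, write each expectation as an integral of $\big[(P_a(v)/a)^ae^{-\psi(v)}\big]^n$. Bound $n-1$ factors by $e^{g(a)}$ and the remaining one by $3e^{-\psi(v)}$.

The pairs $\tau=\pm\sigma$ contribute $2\mathbb EY$. Lemma 3 thus gives $\mathbb EY^2\le e^{2n\Sigma+o(n)}$, and the Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge e^{-o(n)}$.

Now $\Psi(G)\ge\log Y$, and $\Psi(G)$ is an $O(\sqrt n)$-Lipschitz function of independent standard normal variables. Gaussian concentration forces $\mathbb E\Psi(G)\ge n\Sigma-o(n)$. Take $\beta=1/\varepsilon$. The vectors with more than $\varepsilon n$ margins below $h$ contribute at most $2^ne^{-n}<1$ to $e^{\Psi(J)}$, and every other vector contributes at most $1$. By (14), statement 2 holds with $c_0=\Sigma/2$. ∎

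### 3.4. Consensus above the critical proportion

To obtain a rate, we show that two separated camps cannot even be approximately cohesive.

**Lemma 5 (Loss of cohesion).** *Under Assumption A, let $h>h_*$. There is $c_1\in(0,1/10]$ such that w.h.p. all disjoint sets $S_+,S_-$ with $|S_+|+|S_-|\le n-hn/\sqrt d$ satisfy*

$$\min_\pm|\operatorname{core}(S_\pm)|\le(\tfrac12-c_1)n.$$

*Proof.* Put $M=4C_0$. If $H(S)\ge M$, then (7) with $z=\mathbf 1_S$ and $t=M/(2\sqrt d)$ gives $|\operatorname{core}(S)|\le n/4$. We may therefore assume $H(S_\pm)<M$. Since $H(S_+)+H(S_-)\ge2h$, both values lie in $[-M,M]$. With $m=(H(S_-)-H(S_+))/2$, we have $|m|\le M$ and $H(S_\pm)\ge h\mp m$.

Both sets have size $n/2+O(n/\sqrt d)$. Some $\sigma\in\Omega$ therefore differs from each of $v^{S_+}$ and $-v^{S_-}$ in $O(n/\sqrt d)$ coordinates. Fix $\delta>0$ with $h-2\delta>h_*$. Since $\|J\|\le C_0$, the vectors $J(\sigma\mp v^{S_\pm})$ have only $o(n)$ entries exceeding $\delta$ in absolute value. By (5), all but $o(n)$ members of the two cores satisfy $y_i(\sigma)+m\sigma_i\ge h-\delta$.

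Round $m$ to a fixed finite $\delta$-net of $[-M,M]$, and apply Lemma 4(1) at level $h-2\delta$ to every point of the net. For some $c_0>0$, the two cores together have at most $(1-c_0+o(1))n$ members. ∎

**Theorem 6 (Fast consensus for every placement).** *Under Assumption A, fix $h>h_*$ and $\kappa\in(0,1/2]$, and put $T=3+\lceil\kappa^{-1}\log n\rceil$. W.h.p. the network has the following property. Let the WA set and the inertia coefficients in (2) vary arbitrarily with time, subject to*

$$|W(k)|\ge hn/\sqrt d,\qquad\kappa\le\gamma_i(k)\le1-\kappa.$$

*Then every solution converges to consensus, and*

$$D(x(k))\le\Big(1-\frac{\kappa^3}{80}\Big)^{\lfloor k/T\rfloor}D(x(0)).$$

*Proof.* Work on the events of Lemma 2 and of Lemma 5 for some $h'\in(h_*,h)$. These events depend only on the network. It suffices to prove the contraction over the first $T$ steps when the initial opinions span $[0,1]$.

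Write $S(k,t)=\{i:x_i(k)>1-t\}$. An individual outside $S(k,t)$ has $x_i(k+1)\le1-\kappa t$ by inertia. If $a_i(S(k,t))<1/2$, then the response of $i$ is at most $1-t/2$ under either mechanism. Hence

$$S(k+1,\kappa t/2)\subseteq\operatorname{core}(S(k,t)). \tag{16}$$

Put $t_1=\kappa/10$, $t_2=\kappa^2/20$, and $t_3=\kappa^3/40$.

*One camp shrinks.* We claim that, after reflecting $x\mapsto\mathbf 1-x$ if necessary,

$$|S(2,t_2)|\le(\tfrac12-c_1)n. \tag{17}$$

If $\bar x(0)\le1/5$, then $|S(0,1/2)|\le2n/5$, and (16) proves the claim. The case $\bar x(0)\ge4/5$ is its reflection.

Otherwise, (7) shows that all but $O(n/d)$ members of $W(0)$ have responses in $[1/10,9/10]$. Their opinions at time $1$ lie in $[t_1,1-t_1]$. The disjoint sets $S(1,t_1)$ and $\{i:x_i(1)<t_1\}$ thus omit at least $h'n/\sqrt d$ individuals. Lemma 5 and (16) give (17).

By (7), (16), and (17), we now have $|S(3,t_3)|\le\xi^2n/c_1^2=o(n)$.

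*The remaining individuals follow.* For any $x$ and any threshold $\theta$, both mechanisms satisfy

$$F_i(x)-\theta\le2\big(A(x-\theta\mathbf 1)_+\big)_i. \tag{18}$$

This is immediate for WA. For WM, it holds because (1) places at least half of the weight at or above $F_i(x)$.

Starting from $\theta_3=1-t_3$, define

$$z(k)=(x(k)-\theta_k\mathbf 1)_+,\qquad e_k=\|z(k)\|/\sqrt n,\qquad\theta_{k+1}=\theta_k+2e_k.$$

Then $e_3=o(1)$ and $\bar z(k)\le e_k$. Equations (2) and (18) give

$$z_i(k+1)\le(1-\kappa)z_i(k)+2\big|\big((A-\Pi)z(k)\big)_i\big|.$$

For large $n$, it follows that $e_{k+1}\le(1-\kappa+2\xi)e_k\le(1-\kappa/2)e_k$. Therefore $\theta_T\le1-t_3+4e_3/\kappa$ and $\sqrt n\,e_T\le e_3$. We conclude that

$$\max_ix_i(T)\le\theta_T+\sqrt n\,e_T\le1-t_3/2.$$

All opinions remain nonnegative, so $D(x(T))\le1-\kappa^3/80$. Iterating, the nested opinion intervals shrink to a point. ∎

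### 3.5. Dissensus below the critical proportion

Lemma 4(2) supplies exponentially many bisections, each with up to $\varepsilon n$ exceptional individuals. We repeatedly halve the number of exceptions while keeping exponentially many bisections.

The first ingredient bounds the cost of imposing one random linear constraint. Estimates of this type were developed for perceptron models by Talagrand [20], Xu [21], and Nakajima and Sun [22]. We prove a version that allows sparse rows.

**Lemma 7 (One additional constraint).** *Let $d\le Kn$ and fix $c>0$. There are constants $\nu,\Lambda_0>0$ such that the following holds for large $n$. Let $U\subseteq\mathcal V$ and $\mathcal G\subseteq\{\pm1\}^U$, with $|\mathcal G|\ge e^{cn}$. Let $(X_j)_{j\in U}$ be independent and centered, with variance $1/n$ and $|X_j|\le K/\sqrt d$. If $\Lambda_0\le\Lambda\le\sqrt d$, then with probability at least $1-e^{-\nu\Lambda}$,*

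$$\#\{\sigma\in\mathcal G:\langle X,\sigma\rangle\ge2\}\ge e^{-\Lambda}|\mathcal G|.$$

*Proof.* Choose $\nu_1>0$ so that Hamming balls of radius $\nu_1n$ contain at most $e^{cn/2}$ points. Independently of $X$, draw $N=\lfloor e^\Lambda/2\rfloor$ independent uniform members $\sigma^1,\dots,\sigma^N$ of $\mathcal G$. Their pairwise distances exceed $\nu_1n$, except with probability at most $N^2e^{-cn/2}\le e^{-\Lambda}$.

Fix such a separated sample, and put $M=\max_r\langle X,\sigma^r\rangle$. If $X$ were Gaussian, Sudakov's inequality would give $\mathbb EM\ge\nu_2\sqrt\Lambda$ for a constant $\nu_2>0$. To transfer this bound, use the smooth maximum

$$\beta^{-1}\log\sum_re^{\beta\langle X,\sigma^r\rangle},\qquad\beta=4\sqrt\Lambda/\nu_2.$$

It lies between $M$ and $M+\nu_2\sqrt\Lambda/4$, and its third derivatives are $O(\beta^2)$. Replacing the coordinates by Gaussian ones changes its expectation by $O(\Lambda/\sqrt d)=O(1)$. For large $\Lambda_0$, we obtain $\mathbb EM\ge\nu_2\sqrt\Lambda/2\ge4$.

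The Klein–Rio inequality [23, Theorem 1.2] applies to a maximum $M$ of sums of independent centered terms bounded by $b$, where each sum has variance at most $1$. It states that

$$\mathbb P(M\le\mathbb EM-t)\le\exp\Big(-\frac{t^2}{2+4b\,\mathbb EM+2bt}\Big).$$

Take $b=K/\sqrt d$ and $t=\mathbb EM/2$, and then average over the sample. This gives $\mathbb P(M<2)\le e^{-\Lambda}+e^{-\nu_3\Lambda}$ for a constant $\nu_3>0$.

If $X$ violates the conclusion, then $\mathbb P(M<2\mid X)\ge1-Ne^{-\Lambda}\ge1/2$. A violation therefore has probability at most $2(e^{-\Lambda}+e^{-\nu_3\Lambda})$. This is at most $e^{-\nu\Lambda}$ for suitable $\nu$ and $\Lambda_0$. ∎

Call $\sigma\in\{\pm1\}^n$ *balanced outside $W$* if $|\sum_{i\notin W}\sigma_i|\le1$.

**Lemma 8 (Reduction of exceptional individuals).** *Under Assumption A, let $0<h<h_*$ and $k_*=n/(\sqrt d\log d)$. W.h.p., for every $W$ with $|W|\le2n/\sqrt d$, some $\sigma$ balanced outside $W$ has at most $k_*$ margins below $h$.*

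*Proof.* Let $N_W(t,k)$ count the vectors balanced outside $W$ that have at most $k$ margins below $t$. Fix $h<t_0<h'<h_*$.

*Initialization.* There is $c>0$ such that, for each fixed $\varepsilon>0$, w.h.p.

$$N_W(t_0,\lfloor\varepsilon n\rfloor)\ge e^{3cn}\quad\text{for all admissible }W. \tag{19}$$

To see this, take the vectors given by Lemma 4(2) for $h'$ and $\varepsilon/2$. Each can be balanced outside $W$ by flipping at most $|W|+1=o(n)$ coordinates. Since $\|J\|\le C_0$, only $o(n)$ margins decrease by more than $h'-t_0$. Each resulting vector has $e^{o(n)}$ preimages. This proves (19) with $c=c_0/4$.

*Parameters.* Put $\Lambda_k=C_1L_k^2$. The constant $C_1\ge\max\{2,\Lambda_0\}$ is chosen below and does not depend on $\varepsilon$. Define

$$k_0=\lfloor\varepsilon n\rfloor,\qquad k_{r+1}=\lfloor k_r/2\rfloor,\qquad t_{r+1}=t_r-2\omega_{k_r},$$

and stop once $k_r\le k_*$. There are $O(\log d)$ steps, and $\Lambda_{k_r}=O(\log^2d)\le\sqrt d$ in each. Summing over the steps,

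$$\sum_r\omega_{k_r}\le C\sqrt{\varepsilon\log(e/\varepsilon)}+o(1),\qquad\sum_rk_r\Lambda_{k_r}\le CC_1n\varepsilon\log^2(e/\varepsilon).$$

Fix $\varepsilon<1/e$ so small that every $t_r\ge h$ and $2\sum_rk_r\Lambda_{k_r}\le cn$. By (19), it suffices to prove that w.h.p., for every $W$ and every step $(t,k)=(t_r,k_r)$,

$$N_W(t,k)\ge e^{2cn}\ \Longrightarrow\ N_W(t-2\omega_k,\lfloor k/2\rfloor)\ge e^{-2k\Lambda_k}N_W(t,k). \tag{20}$$

*A procedure with fixed data.* Fix $W$, a vector $\zeta\in\{0,\pm1\}^n$ whose support $I$ has size $k$, and a set $E$ with $|E|\le k/4$. Let $\mathcal G$ consist of the vectors $\sigma$ that are balanced outside $W$, agree with $\zeta$ on $I$, and satisfy

$$\sigma_i\sum_{j\notin I}J_{ij}\sigma_j\ge t-\omega_k\qquad(i\notin I\cup E).$$

This family depends only on $(J_{ij})_{i,j\notin I}$. The rows $(J_{ij})_{j\notin I}$ with $i\in I$ involve distinct unordered pairs. They are therefore independent of one another and of $\mathcal G$, whatever the reciprocity.

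If $|\mathcal G|\ge e^{cn+k\Lambda_k}$, expose these rows in increasing order of $i$. Row $i$ *succeeds* if at least a fraction $e^{-\Lambda_k}$ of the current family satisfies $\zeta_i\sum_{j\notin I}J_{ij}\sigma_j\ge2$. After a success, keep only those vectors. After a failure, leave the family unchanged.

The family always has at least $e^{cn}$ members. By Lemma 7, each row fails with conditional probability at most $e^{-\nu\Lambda_k}$. Hence more than $k/4$ rows fail with probability at most $2^ke^{-\nu k\Lambda_k/4}$.

*Union bound.* The number of triples $(W,\zeta,E)$ is at most

$$\exp\big(Cn\log d/\sqrt d+3kL_k\big)\le\exp(C_2kL_k^2),$$

where $C_2$ does not depend on $C_1$ or $\varepsilon$. Here we used that $kL_k^2$ increases on $[k_*,n/e]$ and is at least $n\log d/(4\sqrt d)$ there. Choose $C_1$ with $\nu C_1/4\ge C_2+2$. The probability that some procedure in some step has more than $k/4$ failures is then at most $\sum_re^{-k_r}$. This is $o(1)$ because $k_*\to\infty$.

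*Proof of (20).* Assume that no procedure has more than $k/4$ failures and that (6) holds. For each vector counted by $N_W(t,k)$, choose a $k$-set containing its exceptional indices and record its signs on that set. At least $e^{-2kL_k}N_W(t,k)$ vectors share one record $\zeta$.

Put $E=\{i:|(J\zeta)_i|>\omega_k\}$, so that $|E|\le k/4$ by (6). The vectors with record $\zeta$ belong to the family $\mathcal G$ for $(W,\zeta,E)$. This family is large enough to run the procedure, since $2kL_k+k\Lambda_k\le2k\Lambda_k\le cn$. At least $e^{-2k\Lambda_k}N_W(t,k)$ vectors survive.

A survivor has margin at least $t-2\omega_k$ outside $I\cup E$. At each successful $i\in I\setminus E$, its margin is at least $2-\omega_k\ge t-2\omega_k$. Only $E$ and the failed rows remain, and they contain at most $k/2$ indices. This proves (20). ∎

It remains to delete the WA individuals and the exceptions, and to show that the resulting cascade of departures stops.

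**Theorem 9 (Persistent dissensus for every placement).** *Under Assumption A, let $\eta>0$ and $0\le h<h_*$. W.h.p., for every fixed WA set with $|W|\le hn/\sqrt d$, there are two disjoint type-dependent cohesive sets, each consisting of at least $(1-\rho_c)n/2$ WM individuals. For any $\gamma\in(0,1)^n$, every initial condition whose opinion intervals on these two sets are disjoint leads to a dissensus equilibrium.*

*Proof.* Choose $\delta>0$ with $h+6\delta<h_*$. Given $W$, take $\sigma$ from Lemma 8 at level $h+6\delta$. Start with

$$R=W\cup\{i:y_i(\sigma)<h+6\delta\},$$

and write $S_\pm=\{i\notin R:\sigma_i=\pm1\}$. As long as some member of $S_+$ or $S_-$ gives less than half of its weight to its own set, move one such member into $R$.

Suppose that $|R\setminus W|$ reaches $r=\lfloor\delta n/\sqrt d\rfloor$, and consider that moment. At least $r-k_*=(1-o(1))r$ individuals have been moved. Balance outside $W$ gives

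$$|S_\pm|\ge\frac{n-|W|-1}2-r,\qquad\text{so that}\qquad H(S_\pm)\le h+2\delta+o(1). \tag{21}$$

Let $R_+=\{i\in R:\sigma_i=1\}$, so that $v^{S_+}=\sigma-2\mathbf 1_{R_+}$. A moved individual $i\in R_+$ still has $a_i(S_+)<1/2$, because $S_+$ only shrinks. By (5) and (21),

$$2(J\mathbf 1_{R_+})_i=y_i(\sigma)-(Jv^{S_+})_i\ge4\delta-o(1).$$

Apply (6) with $t=\delta$ and $k=\lceil2n/\sqrt d\rceil$, for which $\omega_k=o(1)$. Only $o(n/\sqrt d)$ indices satisfy the last inequality. The same argument with $-\sigma$ bounds the number moved from $S_-$. Thus only $o(r)$ individuals were moved, which is a contradiction.

The process therefore stops with $|R\setminus W|<r$. The final sets contain no WA individual and are type-dependent cohesive. The size bound in (21) holds for them and exceeds $(1-\rho_c)n/2$ for large $n$. The last assertion follows from the two results of [1] recalled in Section 2.1. ∎

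### 3.6. The critical proportion

Fix any inertia coefficients in $(0,1)$. Let $\rho_{\rm best}$ be the least value of $|W|/n$ among sets that guarantee consensus. Let $\rho_{\rm worst}$ be the least $\rho\in\{0,1/n,\dots,1\}$ such that every set with $|W|\ge\rho n$ guarantees consensus.

**Theorem 10 (Critical WA proportion).** *Under Assumption A, both proportions are defined w.h.p., and*

$$\sqrt d\,\rho_{\rm best}\to h_*(\eta),\qquad\sqrt d\,\rho_{\rm worst}\to h_*(\eta)\qquad\text{in probability}.$$

*In particular, $\rho_{\rm best}/\rho_{\rm worst}\to1$ in probability when $\eta>0$.*

*Proof.* By [1, Theorem 12], $W$ guarantees consensus exactly when no two type-dependent cohesive sets are disjoint. This condition does not involve inertia, so we may take $\gamma_i=1/2$. For every $h>h_*$, Theorem 6 gives $\rho_{\rm best}\le\rho_{\rm worst}\le h/\sqrt d+1/n$ w.h.p. For every $0\le h<h_*$, Theorem 9 gives $\rho_{\rm best}>h/\sqrt d$ w.h.p. When $\eta=0$, the upper bound suffices. ∎

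**Remark 11 (Scope).** The threshold concerns consensus from every initial condition. Below it, Theorem 9 gives a nonempty open set of initial conditions leading to dissensus, and it does not say that random initial opinions are likely to lie in this set. The bounded-average-degree Watts–Strogatz and Barabási–Albert ensembles simulated in [1] do not satisfy Assumption A.

## 4. Examples of network ensembles

In each example, $np/\log n\to\infty$. The decimal constants are rounded evaluations of (3).

*Unweighted undirected networks.* For $G(n,p)$ with $p$ bounded away from $1$, we have $\eta=1$ and $d=np/(1-p)$. Thus

$$\rho_c=h_*(1)\sqrt{\frac{1-p}{np}},\qquad h_*(1)\approx0.3513.$$

On $G(n,1/2)$, the critical number of WA individuals is asymptotic to $h_*(1)\sqrt n$.

*Independent weights on bidirectional edges.* Give the two directions of each edge of $G(n,p)$ independent uniform weights from $\{1,\dots,100\}$, which is the weight rule of [1]. If $p\to0$, then $\eta=101/134$ and $d\sim\eta np$. The critical proportion is asymptotic to a constant, approximately $0.313$, times $(np)^{-1/2}$.

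*Partly reciprocated edges.* Let each directed edge have unit weight and be present with probability $p\to0$. Given that it is present, let its reverse be present with a fixed probability $r$. Then $\eta=r$ and $d\sim np$. The function $h_*$ is strictly increasing, and $h_*(r)\sim r/\sqrt{2\pi}$ as $r\to0$. At the same mean degree, a more reciprocal network therefore needs more WA individuals. When opposite edges are independent, a proportion $o((np)^{-1/2})$ suffices.

## 5. Conclusion

For random networks satisfying Assumption A, the WA proportion needed for consensus from every initial condition is $(h_*(\eta)+o(1))/\sqrt d$. For positive reciprocity, the locations of the WA individuals do not affect this proportion to leading order. Below the threshold, almost the whole population can remain in two camps. Above it, with inertia bounded away from $0$ and $1$, the opinion diameter contracts on a logarithmic time scale, even under switching. The width of the transition window and the thresholds for bounded-degree or heavy-tailed networks remain open.

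## References

[1] J. Cheng, W. Mei, Equilibria and consensus in mixed weighted-average and weighted-median opinion dynamics: the consensus-promoting role of weighted-average individuals, arXiv:2610.16406 (2026).

[2] J. R. P. French, A formal theory of social power, Psychol. Rev. 63 (1956).

[3] M. H. DeGroot, Reaching a consensus, J. Amer. Statist. Assoc. 69 (1974).

[4] W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, F. Dörfler, Micro-foundation of opinion dynamics: rich consequences of the weighted-median mechanism, Phys. Rev. Research 4 (2022) 023213.

[5] W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, F. Dörfler, Convergence, consensus and dissensus in the weighted-median opinion dynamics, IEEE Trans. Automat. Control (2024).

[6] S. Morris, Contagion, Rev. Econ. Stud. 67 (2000).

[7] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, L.-Y. Tan, Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs, Stochastic Process. Appl. 126 (2016).

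[8] A. N. Zehmakan, Opinion forming in Erdős–Rényi random graph and expanders, arXiv:1805.12172 (2018).

[9] G. Goel, A. Sah, Majority dynamics on sparse random graphs, arXiv:2609.14957 (2026).

[10] A. Treves, D. J. Amit, Metastable states in asymmetrically diluted Hopfield networks, J. Phys. A 21 (1988).

[11] F. Behrens, G. Arpino, Y. Kivva, L. Zdeborová, (Dis)assortative partitions on random regular graphs, J. Phys. A 55 (2022).

[12] H. Gutfreund, J. D. Reger, A. P. Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, J. Phys. A 21 (1988).

[13] D. Gamarnik, Q. Li, On the max-cut of sparse random graphs, Random Structures Algorithms 52 (2018).

[14] Y. Dandi, D. Gamarnik, L. Zdeborová, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, arXiv:2305.03591 (2023).

[15] D. Minzer, A. Sah, M. Sawhney, On perfectly friendly bisections of random graphs, arXiv:2305.03543 (2023).

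[16] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[17] A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016).

[18] L. Addario-Berry, L. Devroye, G. Lugosi, R. I. Oliveira, Local optima of the Sherrington–Kirkpatrick Hamiltonian, J. Math. Phys. 60 (2019).

[19] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955).

[20] M. Talagrand, Mean Field Models for Spin Glasses, Volume II, Springer, 2011.

[21] C. Xu, Sharp threshold for the Ising perceptron model, Ann. Probab. 49 (2021).

[22] S. Nakajima, N. Sun, Sharp threshold sequence and universality for Ising perceptron models, Proc. ACM–SIAM Symposium on Discrete Algorithms (2023).

[23] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005).
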